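# Unsupervised Disentanglement From the Boundary: How Curvature Makes Orthogonal Factors Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Frossard and De Vleeschouwer (2026) identify dependent latent factors supported on a box from a real-analytic mixing with orthogonal Jacobian columns. They require every pair of candidate models to obey an extra condition on derivatives of all orders. For three or more factors, we replace that requirement by an explicit curvature condition on the true mixing alone, checked on the boundary of the support. Identifiability then holds among all $C^2$ orthogonal models with box support. It extends to unknown supports, such as a simplex or an orthant, that are not products or not bounded. For analytic mixings the condition is open and can be obtained by arbitrarily small perturbations. On bounded simplex-like supports it is also necessary when there are three factors or the mixing is square. Finally, we prove Hölder stability and a polynomial finite-sample rate.

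## 1 Introduction

*Disentangled representation learning* seeks the factors behind a set of observations. Without labels or structural assumptions this is impossible, even for independent factors (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). One natural structural assumption is that different factors move the observation in orthogonal directions (Gresele et al., 2021). How much does orthogonality determine when the factors are dependent?

The main result of Simon et al. (2026), their Proposition 2, answers this for analytic models in which every combination of factor values occurs. Its proof shows that two competing models have the same frame along the edges of the latent box. To pass from the edges to the interior, it postulates that the relative frame of any two models has "no purely joint variation". This postulate restricts the competitors, so it cannot be checked on the true model, and an orthogonality penalty does not enforce it.

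We show that geometry usually supplies the missing step. The boundary of the support is visible in the data, and the coordinate lines of every orthogonal model must follow its principal curvature directions. Where the principal curvatures differ, these directions are unique. Orthogonality then carries the agreement from the boundary to the interior. This argument needs neither the postulate nor analyticity, and it covers supports that are not boxes (Prop. 1). We then study when its curvature condition holds (Prop. 2), when it is necessary (Prop. 3), and how stable the conclusion is (Prop. 4).

## 2 Related Works

Orthogonal Jacobians were proposed for nonlinear *Independent Component Analysis* (ICA) by Gresele et al. (2021) and extended to manifolds by Ghosh et al. (2023). For independent sources, Buchholz et al. (2022) proved identifiability of conformal maps, and rigidity of orthogonal maps under deformations that vanish near the boundary. Dependent factors have been identified under other structural conditions, including additivity (Lachapelle et al., 2023), mechanistic independence (Matthes et al., 2025) and sufficiently scattered Jacobian rows (Nguyen & Fu, 2025). The shape of the support has been used for linear mixtures of nonnegative sources (Plumbley, 2002) and for polynomial decoders (Ahuja et al., 2023). The closest identifiability result is that of Simon et al. (2026), from whom we take the idea of matching the faces of two latent domains.

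Our geometric tools are classical. Dupin (1813) showed that the surfaces of a triply orthogonal system meet along lines of curvature, and Darboux (1910) developed the existence theory. DeTurck & Yang (1984) constructed local orthogonal coordinates on all Riemannian three-manifolds through a hyperbolic system. The closest geometric statement is Theorem 1 of Bobenko et al. (2003): three umbilic-free surfaces in $\mathbb R^3$ meeting along curvature lines determine a unique local orthogonal system. Our construction of spurious models adapts the equations used there. In comparison, our uniqueness theorem is global, holds for $C^2$ maps onto curved manifolds of any dimension and codimension, allows umbilic points, and does not assume that the supports are known.

## 3 Problem Formulation

Observations are $x=f(z)\in\mathbb R^n$, where $z$ has an arbitrary probability law $p$ with support $\Omega\subset\mathbb R^d$, and $2\le d\le n$. Inequalities between vectors are coordinate-wise. We write $\mathbb R^d_+=[0,\infty)^d$ and $K=[0,1]^d$.

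**Definition 1.** Two models $(f,p)$ and $(g,\hat p)$ with $f_*p=g_*\hat p$ are *equivalent* if $g=f\circ P\circ t$ on the support $\hat\Omega$ of $\hat p$. Here $P$ is a permutation, $t$ is coordinate-wise and strictly monotone, and $P\circ t$ maps $\hat\Omega$ onto $\Omega$. A model is *identifiable* in a class if it is equivalent to every model of that class with the same observed law.

**Assumption 1 (orthogonality).** The map $f$ is $C^2$ near $\Omega$. On $\Omega$ it is injective and proper, and its Jacobian columns are nonzero and pairwise orthogonal.

Properness is automatic for bounded supports.

**Assumption 2 (downward closed support).** The set $\Omega\subset\mathbb R^d_+$ is the closure of its interior, and $0\le z'\le z\in\Omega$ implies $z'\in\Omega$.

Thus each factor can be turned down to its baseline, but large values need not occur together. Two cases are of particular interest:

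- A *box* is a set $\prod_i[0,L_i]$. Up to translation, this is the support assumed by Simon et al. Any vertex can be made the origin by reflections.
- A *sloped* support is a set $\{z\in\mathbb R^d_+:\phi(z)\le0\}$, where $\phi\in C^1(\mathbb R^d)$, $\phi(0)<0$, and all $\partial_i\phi>0$. Examples are the simplex and the whole orthant, for which $\phi=-\sum_ie^{-z_i}$.

For two models with the same observed law, let $h=f^{-1}\circ g$. Let $Q_f,Q_g$ be their Jacobians with normalized columns, and let $R=Q_f(h)^\top Q_g$ be the relative frame. Besides analyticity, Simon et al. assume for all pairs of models and all points $u$ that

$$\partial_i^kR(u)=0\ \text{ for all } i \text{ and } k\ge1\quad\Longrightarrow\quad\text{all derivatives of }R\text{ vanish at }u.\tag{1}$$

We do not assume (1).

## 4 Identifiability Conditions

We first give a sufficient condition, then show where it is necessary, and finally treat approximate models. All proofs are in App. A.

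### 4.1 Identifiability Under Dependent Factors

Let $H_i=\|\partial_if\|$ be the influence strength of factor $i$, and put $\gamma_{ik}=\partial_k\log H_i$. Define the facets $S_k=\Omega\cap\{z_k=0\}$ and the two-faces $F_{ij}=\Omega\cap\{z_k=0\text{ for all }k\ne i,j\}$. For $i\ne j$, let

$$N_{ij}=\bigcup_{k\ne i,j}\Big\{z\in S_k:\ \partial_k\log\frac{H_i}{H_j}(z)\ne0\Big\}.\tag{2}$$

We call the pair $\{i,j\}$ *resolved* if $F_{ij}\subset\overline{N_{ij}}$.

**Assumption 3 (boundary curvature).** Every pair is resolved.

For analytic $f$, the identity theorem shows that a pair is resolved as soon as $N_{ij}\neq\emptyset$. In words, switching on some third factor changes the relative strength of $i$ and $j$ somewhere. Geometrically, $\gamma_{ik}/H_k$ is, up to sign, a principal curvature of $f(S_k)$ inside the data manifold, so (2) asks that two such curvatures differ. The assumption requires $d\ge3$.

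**Proposition 1.** *Let $(f,p)$ and $(g,\hat p)$ satisfy Asm. 1 and 2, with $f_*p=g_*\hat p$. Suppose that (a) both supports are boxes, or (b) $\Omega$ is sloped, or (c) $f(0)=g(0)$.*

1. *If $f$ satisfies Asm. 3, the two models are equivalent.*
2. *In general, they are equivalent if and only if $R$ is constant on $h^{-1}(F_{ij})$ for every unresolved pair $\{i,j\}$.*

Asm. 3 concerns only $f$. In case (b), the competitor may have any downward closed support.

Part 2 contains Proposition 2 of Simon et al. In their setting $R$ is constant along the edges, so (1) and analyticity make it constant on the two-faces. Part 2 shows that (1) is needed only at one vertex, and only for derivatives in the two directions of an unresolved pair.

Unresolved pairs disappear under small perturbations. Let $\mathcal A_{d,n}$ be the real-analytic maps into $\mathbb R^n$ satisfying Asm. 1 on $K$, with the $C^2$ topology. Let $\mathcal A^*_{d,n}$ be those that also satisfy Asm. 3 on $K$. By analyticity, they then satisfy it on every support $\Omega\subset K$ allowed by Asm. 2.

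**Proposition 2.** *Let $d\ge3$. The set $\mathcal A^*_{d,n}$ is open in $\mathcal A_{d,n}$, and it is dense when $n=d$. For every $n$, each $f\in\mathcal A_{d,n}$, padded with $d$ zeros, is a limit of maps in $\mathcal A^*_{d,n+d}$.*

### 4.2 Necessity of the Curvature Condition

**Proposition 3.** *Let $f\in\mathcal A_{d,n}$.*

1. *Suppose $d\le3$ or $n=d$, and let $p$ have a sloped support $\Omega\subset[0,1)^d$. Then $(f,p)$ is identifiable among the models satisfying Asm. 1 and 2 if and only if Asm. 3 holds. When it fails, there is an inequivalent analytic model.*
2. *For any $d$ and $n$, suppose that some ratio $H_i/H_j$, $i\neq j$, depends only on $(z_i,z_j)$, and let $p$ have support $K$. Then an inequivalent model with $g\in\mathcal A_{d,n}$ and support $K$ has the same observed law.*

Part 2 covers all conformal maps in $\mathcal A_{d,n}$ and the whole case $d=2$. Hence (1) cannot be deleted from the theorem of Simon et al. without some replacement.

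### 4.3 Identifiability Under Approximation

Fix an integer $s\ge3$ and $M>0$. Let $\mathcal G$ be the maps $g:K\to\mathbb R^n$ with $\|g\|_{C^s}\le M$ and $\|g(u)-g(u')\|\ge\|u-u'\|/M$. They need not be orthogonal. With $d_H$ the Hausdorff distance, put

$$\delta(g)=d_H\big(g(K),f(K)\big),\qquad\varepsilon(g)=\max_{a\ne b}\big\|\langle\partial_ag,\partial_bg\rangle\big\|_\infty .$$

For $f\in\mathcal A^*_{d,n}$, let $m\geq 0$ be the least integer with the following property. For each pair and each $z\in F_{ij}$, there is $k\ne i,j$ such that $(\gamma_{ik}-\gamma_{jk})|_{S_k}$ has a nonzero derivative of order at most $m$ at $z$, order zero included. Analyticity and compactness make $m$ finite.

**Proposition 4.** *Let $f\in\mathcal A^*_{d,n}$ and $\alpha=(1-2/s)/(m+1)$. There is $C=C(f,s,M)$ such that every $g\in\mathcal G$ satisfies*

$$\inf_{P,t}\|g-f\circ P\circ t\|_\infty\le C\big(\delta(g)+\varepsilon(g)\big)^\alpha,\tag{3}$$

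*where $t$ ranges over the coordinate-wise homeomorphisms of $K$.*

*Suppose also that $f\in\mathcal G$ and that $p$ is a law on $K$ with density bounded away from zero. Given a set $X_N$ of $N$ independent observations, let $g$ minimize $d_H(g(K),X_N)+\varepsilon(g)$ over $\mathcal G$ to within $1/N$. With probability at least $1-1/N$, the left side of (3) is $O\big((\log N/N)^{\alpha/d}\big)$.*

## 5 Examples

**Ellipsoidal coordinates.** Let $n=d\ge3$ and $a_1>\dots>a_d$. Define $x_l>0$ by $x_l^2=\prod_i(z_i+a_l)/\prod_{k\ne l}(a_l-a_k)$, on a compact rectangle inside $-a_1<z_1<-a_2<\dots<-a_d<z_d$. This map is orthogonal, with

$$4H_i^2=\frac{\prod_{k\ne i}(z_i-z_k)}{\prod_l(z_i+a_l)},\qquad\gamma_{ik}=\frac1{2(z_k-z_i)}\quad(k\neq i).$$

After rescaling the rectangle to $K$, Asm. 3 holds with $m=0$.

**An unbounded support.** Let $d\geq3$, take a vector $a>0$ and distinct numbers $c_i>0$, and set

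$$f(z)=\Big(\frac{z+a}{\|z+a\|^2},\,c_1z_1,\dots,c_dz_d\Big).$$

With $H=\|z+a\|^{-2}$, we have $\gamma_{ik}=(\partial_k\log H)\,H^2/(H^2+c_i^2)$. These numbers are distinct for distinct $i$. Prop. 1(b) gives identifiability for every latent law with support $\mathbb R^d_+$.

**The benchmarks of Simon et al.** Their synthetic mixings (their App. C.1) are Möbius maps, or planar orthogonal maps that are extruded or revolved and then composed with Möbius maps. In both constructions $H_1/H_2$ depends only on $(z_1,z_2)$. By Prop. 3, orthogonality and box support do not identify them when the factors may be dependent. This is consistent with their theorem, since (1) excludes our competitors.

## 6 Discussion and Perspectives

**Independent factors.** In quantile coordinates, independent continuous factors have support $K$. Prop. 1 applies whenever both mixings satisfy Asm. 1 in those coordinates, with no condition on Gaussian components.

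**Limitations.** We do not prove that Asm. 3 is necessary on boxes or when $4\le d<n$. For $n>d$, our density statement uses extra observed coordinates. The constant in (3) is not explicit, and we do not claim that the rates are optimal. As in Simon et al., both models must be regular up to the boundary.

## 7 Conclusion

A curvature condition on the true model identifies dependent orthogonal factors without analyticity, product supports, or a postulate relating pairs of models. For analytic models the recovery is stable on boxes, and the condition is exact on bounded sloped supports when $d=3$ or $n=d$.

## A Proofs and Detailed Derivations

### A.1 Preliminary Results

Preliminaries 1 and 2 are used for uniqueness and stability, and Preliminaries 3 and 4 to construct new models. We also use the following form of the Poincaré–Miranda theorem. If $h:K\to\mathbb R^d$ is continuous, and each $h_k$ is zero on $\{u_k=0\}$ and at least $c$ on $\{u_k=1\}$, then $h(K)\supset[0,c]^d$.

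**Preliminary 1 (a Grönwall inequality).** *Let $w_\mu$ be finitely many $C^1$ functions on a box, each with a set of directions $I_\mu$, and write $|w|=\max_\mu|w_\mu|$. Suppose that*

- *$|w_\mu|\le\eta$ wherever $u_k=0$ for all $k\in I_\mu$;*
- *$|\partial_kw_\mu|\le C(\eta+|w|)$ everywhere, for $k\in I_\mu$.*

*Then $|w|\le C'\eta$, where $C'$ depends only on $C$ and the box.*

*Proof.* Let $u^{\mu,\tau}$ be $u$ with its coordinates in $I_\mu$ multiplied by $\tau$. Put $\|w\|_\lambda=\sup_ue^{-\lambda|u|_1}|w(u)|$. Integrating the exponential weight gives

$$\sum_{k\in I_\mu}|u_k|\int_0^1|w(u^{\mu,\tau})|\,d\tau\le\lambda^{-1}e^{\lambda|u|_1}\|w\|_\lambda.\tag{4}$$

Integrating the derivative of $w_\mu$ along $\tau\mapsto u^{\mu,\tau}$ therefore gives $\|w\|_\lambda\le\eta(1+C\sup|u|_1)+(C/\lambda)\|w\|_\lambda$. Take $\lambda=2C$. $\square$

**Preliminary 2 (structure of the transition).** *Let $f$ have nonzero orthogonal Jacobian columns. Let $h$ be a $C^2$ map from a box into the domain of $f$, with invertible Jacobian $J_{ia}=\partial_ah_i$. Put $g=f\circ h$ and $\hat G_{ab}=\langle\partial_ag,\partial_bg\rangle$, and suppose $\|\hat G_{ab}\|_{C^1}\le\eta$ for $a\ne b$.*

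*(i) For distinct $i,a,b$, we have $|\partial_bJ_{ia}|\le C\big(\eta+\max_{l\ne c}|J_{lc}|\big)$.*

*(ii) If $h_k=0$ on the facet $\{u_k=0\}$, then on that facet, for $i,j\ne k$,*
$$\big|(\gamma_{ik}-\gamma_{jk})(h)\,J_{ij}J_{jj}\big|\le C\eta .$$

*The constant depends only on $f$ and on bounds for $\|h\|_{C^2}$ and $J^{-1}$.*

*Proof.* Write the tangential part of $\partial_l\partial_{l'}f$ as $\sum_i\Gamma^i_{ll'}\partial_if$, and define $\hat\Gamma$ in the same way for $g$. Differentiating the inner products of the columns of $f$ gives

$$\Gamma^i_{ll'}=0\ \ (i,l,l'\text{ distinct}),\qquad\Gamma^i_{ik}=\gamma_{ik},\qquad\Gamma^k_{ll}=-\gamma_{lk}H_l^2/H_k^2\ \ (k\ne l).\tag{5}$$

Similarly,
$$2\sum_l\hat\Gamma^l_{ab}\hat G_{lc}=\partial_a\hat G_{bc}+\partial_b\hat G_{ac}-\partial_c\hat G_{ab},$$
so $\hat\Gamma^c_{ab}=O(\eta)$ for distinct $a,b,c$. Differentiating $g=f\circ h$ twice and taking tangential parts gives

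$$\partial_bJ_{ia}=\sum_c\hat\Gamma^c_{ab}J_{ic}-\sum_{l,l'}\Gamma^i_{ll'}(h)J_{la}J_{l'b}.\tag{6}$$

(i) The only terms in (6) with no off-diagonal factor of $J$ are $c=i$ and $(l,l')=(a,b)$. The first is $O(\eta)$, and the second vanishes by (5).

(ii) This is a quantitative form of Dupin's theorem. On the facet, $J_{ka}=0$ and $\partial_bJ_{ka}=0$ for $a,b\ne k$. Let $J'$ be $J$ without row and column $k$. Since $J$ is block triangular, $J'$ has a bounded inverse. Put $G'=\operatorname{diag}(H_l^2)_{l\ne k}$ and $\Lambda=\operatorname{diag}(\gamma_{lk})_{l\ne k}$, evaluated at $h$.

By (5) and row $k$ of (6), the matrix $J'^\top G'\Lambda J'$ is diagonal up to $O(\eta)$. So is $J'^\top G'J'$, which is a submatrix of $\hat G$, and hence so is its inverse. Multiplying, we get
$$J'^{-1}\Lambda J'=\operatorname{diag}(\sigma_a)+O(\eta)$$
for some numbers $\sigma_a$. Thus $(\gamma_{lk}-\sigma_j)J_{lj}=O(\eta)$ for all $l\ne k$. Multiply the case $l=i$ by $J_{jj}$, multiply the case $l=j$ by $J_{ij}$, and subtract. $\square$

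The next statement is a perturbative version, on the whole cube, of Darboux's (1910) existence theorem. Consider a real-analytic system
$$\partial_kw_\mu=\Phi_{\mu k}(u,w),\qquad k\in I_\mu.$$
Let $D_l$ denote differentiation in $u_l$ followed by substitution of the equations. Call the system *compatible* if, for distinct $k,l\in I_\mu$, the function $\Phi_{\mu k}$ involves only unknowns $w_\nu$ with $l\in I_\nu$, and $D_l\Phi_{\mu k}=D_k\Phi_{\mu l}$ identically.

**Preliminary 3 (perturbing a compatible system).** *Let $\bar w$ be an analytic solution of a compatible system near $K$. Prescribe each $w_\mu$ on the face $\{u_k=0\text{ for }k\in I_\mu\}$ of $K$. Suppose these data are jointly analytic in $u$ and a parameter $\epsilon$, and agree with $\bar w_\mu$ at $\epsilon=0$. For small $\epsilon$ there is an analytic solution near $K$ with these data. It tends to $\bar w$ in $C^\infty(K)$ as $\epsilon\to0$.*

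*Proof.* Choose a small convex neighborhood $U\subset\mathbb C$ of $[0,1]$, such that $\bar w$ and the data are holomorphic near $\overline U^d$ and $\Phi$ is holomorphic near the graph of $\bar w$. We work in the Banach space of bounded holomorphic maps on $U^d$ that are real at real points. Extend the datum of $w_\mu$ to be constant in the directions $I_\mu$, and put
$$T_\mu(w)(u)=\int_0^1\sum_{k\in I_\mu}u_k\,\Phi_{\mu k}\big(u^{\mu,\tau},w(u^{\mu,\tau})\big)\,d\tau .$$
The map $T$ is $C^1$ near $\bar w$. Estimate (4) holds on $U^d$, so $DT(\bar w)$ has norm less than one in the equivalent norm $\|\cdot\|_\lambda$ when $\lambda$ is large. The inverse function theorem solves $w-T(w)=\text{data}$ near $\bar w$. Cauchy's estimates give convergence in $C^\infty(K)$.

It remains to check the differential equations. Fix $\mu$ and put $\varphi_k=\Phi_{\mu k}(\cdot,w)$. For $l\in I_\mu$, differentiate the integral equation and subtract $\varphi_l(u)=\int_0^1\frac d{d\tau}[\tau\varphi_l(u^{\mu,\tau})]\,d\tau$. The residual $r_{\mu l}=\partial_lw_\mu-\varphi_l$ then satisfies
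$$r_{\mu l}(u)=\int_0^1\tau\sum_{k\in I_\mu}u_k\,(\partial_l\varphi_k-\partial_k\varphi_l)(u^{\mu,\tau})\,d\tau .$$
By compatibility, $\partial_l\varphi_k-\partial_k\varphi_l$ is a combination of residuals with coefficients bounded on $K$. By (4), $\|r\|_\lambda\le(C/\lambda)\|r\|_\lambda$ on $K$, so $r=0$. $\square$

**Preliminary 4 (flexibility in the plane).** *Let $A,B$ be positive and analytic near $[0,1]^2$. For small $\epsilon$ there are diffeomorphisms $\psi_\epsilon$ of $[0,1]^2$, jointly analytic in $(\epsilon,u)$, such that:*

- *$\psi_0$ is the identity, and $\psi_\epsilon$ fixes both axes pointwise;*
- *$\partial_1\psi_\epsilon$ and $\partial_2\psi_\epsilon$ are orthogonal for the metric $A^2dz_1^2+B^2dz_2^2$;*
- *for $\epsilon\ne0$, both entries of $\partial_1\psi_\epsilon$ are nonzero in the open square.*

*Proof.* Let $\chi=z_1(1-z_1)z_2(1-z_2)$. The vector fields
$$X=\partial_1+\epsilon\chi B^{-2}\partial_2,\qquad Y=\partial_2-\epsilon\chi A^{-2}\partial_1$$
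are orthogonal. Let $y_1(z)$ be the first coordinate of the point where the $Y$-trajectory through $z$ meets $\{z_2=0\}$. Let $y_2(z)$ be the second coordinate of the point where the $X$-trajectory meets $\{z_1=0\}$.

The map $y$ is jointly analytic in $(\epsilon,z)$ and is the identity at $\epsilon=0$. The sides of the square are trajectories, so $y$ maps the square and each side into themselves, and it fixes the axes. For small $\epsilon$ it is injective with invertible Jacobian, and it is onto by Poincaré–Miranda. Put $\psi_\epsilon=y^{-1}$. Its columns are parallel to $X$ and $Y$. $\square$

### A.2 Proof of Proposition 1

If the models are equivalent, $R$ is a continuous signed permutation matrix, hence constant. We prove the converse in part 2. Part 1 is the case with no unresolved pair.

*Step 1: the transition.* By properness, $f$ and $g$ are homeomorphisms onto closed sets. Both sets equal the support of the observed law, so $h:\hat\Omega\to\Omega$ is a homeomorphism. Locally, $h$ is the composition of $g$ with a $C^2$ left inverse of the immersion $f$. Thus $h$, and likewise $h^{-1}$, extends locally to a $C^2$ map. The chain rule and (6) hold in the interior, hence on all of $\hat\Omega$. In particular $J(u)$ is invertible, and it maps the tangent cone of $\hat\Omega$ at $u$ onto that of $\Omega$ at $h(u)$.

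Let $\Omega^\circ$ be the interior of $\Omega$ relative to $\mathbb R^d_+$. It consists of the $z\ge0$ that lie strictly below some point of $\Omega$ in every coordinate, and it contains $0$. The tangent cone at $z\in\Omega^\circ$ is $\{v:v_k\ge0\text{ whenever }z_k=0\}$. The same holds for $\hat\Omega$.

*Step 2: the origins correspond.* In case (a), the tangent cone at $h^{-1}(0)$ contains no line. So this point is a vertex, and we move it to $0$ by reflecting coordinates of $g$.

In case (b), let $z=h(0)$. The tangent cone at $z$ is $J(0)\mathbb R^d_+$. It contains no line, and its facets are mutually orthogonal for the metric $G=\sum_iH_i^2dz_i^2$. Suppose $\phi(z)=0$. Then $z\ne0$, and the cone is cut out by the linearly independent forms $d\phi$ and $dz_k$, for those $k$ with $z_k=0$. There must be $d-1\ge1$ such $k$. But $\langle d\phi,dz_k\rangle_G=\partial_k\phi/H_k^2\ne0$, a contradiction. Hence $\phi(z)<0$, so $z\in\Omega^\circ$, and the absence of lines forces $z=0$.

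In all three cases we now have $h(0)=0$. The matrix $J(0)$ maps the orthant onto itself. After permuting the coordinates of $g$, it is positive diagonal.

*Step 3: the facets correspond.* Let $V=\{u:0\le u<\bar u\}\subset\hat\Omega$ be a nonempty half-open box with $h(V)\subset\Omega^\circ$. Comparing tangent cones shows that $u\in V$ and $h(u)$ have the same number of zero coordinates.

Consider the connected set of $u\in V$ whose only zero coordinate is $u_k$. The index $l$ of the zero coordinate of $h(u)$ is locally constant on this set, hence constant. By continuity, $h_l=0$ on $V\cap\{u_k=0\}$. This gives $J_{la}(0)=0$ for $a\ne k$, so $l=k$. Counting zero coordinates again, we find that on $V$
$$h_k(u)=0\iff u_k=0 .$$

*Step 4: the two-faces.* We claim that $J_{ij}=0$ on $V_{ij}=V\cap\{u_k=0\text{ for all }k\ne i,j\}$ whenever $i\neq j$. By Step 3, $h(V_{ij})\subset F_{ij}$.

Suppose the pair is unresolved. Then $R=R(0)$ on $V_{ij}$ by hypothesis. The claim follows because $R_{ia}=H_iJ_{ia}/\|\partial_ag\|$ and $J(0)$ is diagonal.

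Suppose the pair is resolved, and let $u\in V_{ij}$. Then $h(u)$ is a limit of points of $N_{ij}$. Their preimages eventually lie in $V$, on the corresponding facets. Preliminary 2(ii) with $\eta=0$ gives $J_{ij}J_{jj}=0$ at these preimages, hence at $u$.

On $V_{ij}$, column $j$ of $J$ is nonzero and vanishes outside rows $i$ and $j$. So the connected set $V_{ij}$ is the disjoint union of its closed subsets $\{J_{ij}=0\}$ and $\{J_{jj}=0\}$. The first contains the origin, which proves the claim.

*Step 5: the interior.* On each compact box $[0,u]\subset V$, apply Preliminary 1 to the functions $J_{ia}$, $i\ne a$, with directions $\{b:b\ne i,a\}$ and $\eta=0$. Its hypotheses are Step 4 and Preliminary 2(i). Therefore $J$ is diagonal on $V$. By continuity and invertibility, it is positive diagonal on $\overline V$.

*Step 6: the whole support.* Fix an interior point $u^*$ of $\hat\Omega$ and put $V_\tau=\{0\le u<\tau u^*\}$. Let $\tau^*>0$ be the supremum of the $\tau\le1$ with $h(V_\tau)\subset\Omega^\circ$. Steps 3–5 apply to $V_{\tau^*}$.

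Let $u\in\overline{V_{\tau^*}}$ and $\mathbf 1=(1,\dots,1)$. For small $r>0$, we have $u+r\mathbf1\in\hat\Omega$ and
$$h(u+r\mathbf1)=h(u)+rJ(u)\mathbf1+o(r)>h(u).$$
Hence $h(u)\in\Omega^\circ$. If $\tau^*<1$, compactness would let us increase $\tau^*$. So $\tau^*=1$, and $J(u^*)$ is positive diagonal.

By density, $J$ is positive diagonal on $\hat\Omega$. The segment from $u_ie_i$ to $u$ lies in $\hat\Omega$, so $h_i(u)=h_i(u_ie_i)$. This is a strictly increasing function of $u_i$ alone. $\square$

### A.3 Proof of Proposition 2

The condition $N_{ij}\ne\emptyset$ is open in $C^2$. For the other claims it suffices to arrange $\gamma_{ik}(0)\ne\gamma_{jk}(0)$ for all distinct $i,j,k$. Small $C^1$ perturbations of $f$ remain embeddings of $K$.

*Step 1: nonzero curvatures.* Translate so that $f(0)=0$. The Möbius map
$$x\mapsto\frac{x+\|x\|^2b}{1+2\langle b,x\rangle+\|b\|^2\|x\|^2}$$
tends to the identity as $b\to0$, and its conformal factor is the reciprocal of its denominator. Composing $f$ with it preserves orthogonality and adds $-2\langle b,\partial_kf(0)\rangle$ to $\gamma_{ik}(0)$. Choosing a small $b$ outside finitely many hyperplanes, we may assume that all $\gamma_{ik}(0)$ are nonzero.

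*Step 2: additional coordinates.* The map $(f,\epsilon_1z_1,\dots,\epsilon_dz_d)$ is orthogonal, and its coefficients are $\gamma_{ik}H_i^2/(H_i^2+\epsilon_i^2)$. For generic small $\epsilon$, their values at $0$ are distinct for distinct $i$.

*Step 3: the case $n=d$.* We use a classical Combescure transformation. There is no normal component, so (5) gives $\partial_i\partial_kf=\gamma_{ik}\partial_if+\gamma_{ki}\partial_kf$ for $i\ne k$. Equality of mixed third derivatives gives Lamé's equations for distinct $i,k,l$:

$$\partial_l\gamma_{ik}=q_{ikl}(\gamma):=\gamma_{ik}\gamma_{kl}+\gamma_{il}\gamma_{lk}-\gamma_{ik}\gamma_{il}.\tag{7}$$

Consider the system $\partial_k\theta_i=\gamma_{ik}(\theta_k-\theta_i)$, $k\ne i$, which has the solution $\theta\equiv1$. By (7), applying $D_l$ to its right side gives
$$\gamma_{ik}\gamma_{kl}(\theta_l-\theta_i)+\gamma_{il}\gamma_{lk}(\theta_k-\theta_i)-\gamma_{ik}\gamma_{il}(\theta_k+\theta_l-2\theta_i).$$
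This is symmetric in $k,l$, so the system is compatible. Preliminary 3 gives a solution near $1$ with $\theta_i=1+\epsilon_i$ on the $i$-th axis.

The expression $\partial_k(\theta_i\partial_if)=\gamma_{ik}\theta_k\partial_if+\gamma_{ki}\theta_i\partial_kf$ is symmetric in $i,k$. Hence there is an analytic $\tilde f$ near $f$ with $\partial_i\tilde f=\theta_i\partial_if$. It is orthogonal, and $\tilde\gamma_{ik}=\gamma_{ik}\theta_k/\theta_i$ for $k\neq i$. For generic small $\epsilon$, these values at $0$ are distinct for distinct $i\ne k$. $\square$

### A.4 Proof of Proposition 3

**Part 2.** Let the pair be $\{1,2\}$. Take $\psi_\epsilon$, $\epsilon\ne0$, from Preliminary 4 with $A=H_1/H_2$ and $B=1$. Put
$$h(u)=(\psi_\epsilon(u_1,u_2),u_3,\dots,u_d),\qquad g=f\circ h,\qquad\hat p=(h^{-1})_*p.$$
The first two columns of $g$ are orthogonal by construction. Any other two are orthogonal because the corresponding columns of $J$ have disjoint supports. The first column of $J$ has two nonzero entries in the interior, so the models are inequivalent.

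**Part 1.** Sufficiency is Prop. 1(b). Conversely, suppose that $\{1,2\}$ is unresolved. Let $W\supset K$ be an open rectangle on which $f$ is an analytic orthogonal embedding, and put $\Sigma_k=W\cap\{z_k=0\}$. By analyticity,

$$\gamma_{1k}=\gamma_{2k}\quad\text{on }\Sigma_k,\qquad k\ge3.\tag{8}$$

We deform the coordinates on the $(1,2)$-face of $K$ and extend the deformation to $K$. Take $\psi=\psi_\epsilon$ from Preliminary 4, for the restriction of $G=\sum_iH_i^2dz_i^2$ to that face. If $d=2$, put $h=\psi$ and go to Step 5.

*Step 1: a compatible system.* Let $\mathrm{Rm}$ be the curvature tensor of $G$. It vanishes when $n=d$. The unknowns are a point $h$, a basis $v_1,\dots,v_d$ of $\mathbb R^d$, and scalars $\beta_{ab}$ for $a\ne b$. Write $\nabla_av=\partial_av+\Gamma(h)(v_a,v)$, and let $[\,\cdot\,]^a$ denote the coefficient of $v_a$. For distinct $a,b,c$, consider

$$\begin{aligned}\partial_ah&=v_a,\\ \nabla_av_b&=\beta_{ab}v_a+\beta_{ba}v_b,\\ \partial_c\beta_{ab}&=q_{abc}(\beta)+\rho_{abc},\qquad\rho_{abc}=[\mathrm{Rm}(v_c,v_a)v_b]^a.\end{aligned}\tag{9}$$

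When $\mathrm{Rm}=0$, this is the conjugate-net system of Bobenko et al. (2003, Sec. 3).

The first line is compatible because the second is symmetric in $a,b$. The second line is compatible exactly when
$$(\nabla_c\nabla_a-\nabla_a\nabla_c)v_b=\mathrm{Rm}(v_c,v_a)v_b\tag{10}$$
holds after substitution. Using the second line, the left side of (10) is
$$(\partial_c\beta_{ab}-q_{abc})v_a-(\partial_a\beta_{cb}-q_{cba})v_c+(\partial_c\beta_{ba}-\partial_a\beta_{bc})v_b .$$
Using the third line and $q_{bac}=q_{bca}$, it becomes
$$\rho_{abc}v_a-\rho_{cba}v_c+(\rho_{bac}-\rho_{bca})v_b .$$
This matches the right side of (10) in the $v_a$ coefficient by definition, in the $v_c$ coefficient by antisymmetry, and in the $v_b$ coefficient by the first Bianchi identity. When $d=3$ there are no other coefficients, and when $\mathrm{Rm}=0$ the others vanish.

For $d=3$, each $\beta_{ab}$ has only one equation, so the third line needs no check. For $\mathrm{Rm}=0$ and distinct $a,b,c,c'$, expansion gives
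$$D_{c'}q_{abc}=2\beta_{ab}\beta_{ac}\beta_{ac'}+\sum_{(i,j,l)}\beta_{ai}(\beta_{ij}-\beta_{aj})\beta_{jl},$$
where the sum runs over the six orderings of $(b,c,c')$. This is symmetric in $c,c'$. Hence (9) is compatible.

One solution is $h(u)=u$, $v_a=e_a$, $\beta=\gamma$. It satisfies the second line by (5), and the third by the $v_a$ coefficient of (10).

*Step 2: the data.* Let $h^0=\psi$ on the $(1,2)$-face, and let $h^0$ be the identity on the other two-faces through $0$. These definitions agree on the axes. On each $(a,b)$-face we have
$$\nabla_a\partial_bh^0=\beta^0_{ab}\partial_ah^0+\beta^0_{ba}\partial_bh^0$$
for functions $\beta^0$ that are analytic in $(\epsilon,u)$, with $\nabla$ taken along $h^0$. Where $h^0$ is the identity, this is (5). On the $(1,2)$-face, the $k$-th coordinate of the left side, for $k\ge3$, is
$$-H_k^{-2}\sum_{l=1,2}\gamma_{lk}H_l^2\,\partial_1\psi_l\,\partial_2\psi_l .$$
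It vanishes by (8) and the orthogonality of $\psi$.

Use Preliminary 3 to solve (9) with $h(0)=0$, with $v_b=e_b$ on the $b$-th axis, and with $\beta_{ab}=\beta^0_{ab}$ on the $(a,b)$-face. On that face, $(h,v_a,v_b)$ and $(h^0,\partial_ah^0,\partial_bh^0)$ solve the same equations with the same data. Preliminary 1, applied to their difference, gives $h=h^0$ there.

*Step 3: orthogonality.* Put $E_{ab}=\langle v_a,v_b\rangle_G$ for $a\ne b$. It vanishes on the $(a,b)$-face. For $c\ne a,b$, (9) gives
$$\partial_cE_{ab}=(\beta_{ac}+\beta_{bc})E_{ab}+\beta_{ca}E_{cb}+\beta_{cb}E_{ac}.$$
By Preliminary 1, all $E_{ab}$ vanish. So $g=f\circ h$ is orthogonal.

*Step 4: $h_k=0$ on $\{u_k=0\}$.* For $d=3$ this follows from Step 2. Let $n=d\ge4$ and fix $k$. If $k\le2$, put $L=\emptyset$. If $k\ge3$, put
$$L=\{l\ne k:\ \gamma_{lk}\equiv\gamma_{1k}\text{ on }\Sigma_k\},$$
which contains $1$ and $2$ by (8). We first show that

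$$\gamma_{li}=\gamma_{1i}\quad\text{on }\Sigma_k,\qquad l\in L,\ i\notin L.\tag{11}$$

For $i=k$ this is the definition of $L$. For $i\ne k$, differentiate $\gamma_{lk}=\gamma_{1k}$ in $z_i$ and use (7). This gives $(\gamma_{li}-\gamma_{1i})(\gamma_{ik}-\gamma_{1k})=0$ on $\Sigma_k$. The second factor is not identically zero because $i\notin L$, so (11) follows by analyticity.

On the facet $\{u_k=0\}$, let $w$ consist of $h_k$ and the entries $J_{ia}$ with $i\notin L$ and $a\ne i,k$. For such an entry and $b\ne i,a,k$, equations (5) and (6) give
$$\partial_bJ_{ia}=H_i^{-2}\sum_{l\ne i}\gamma_{li}H_l^2J_{la}J_{lb}+O(|w|).$$
Since $\sum_lH_l^2J_{la}J_{lb}=0$, we may replace $\gamma_{li}$ by $\gamma_{li}-\gamma_{1i}$ at a cost of $O(|w|)$. The terms with $l\in L$ are then $O(|h_k|)$ by (11). In a term with $l\notin L$, at least one of $J_{la},J_{lb}$ belongs to $w$. Thus $\partial_bJ_{ia}=O(|w|)$. Also $\partial_ah_k=J_{ka}$ for $a\ne k$.

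The data vanish. Indeed $h_k(0)=0$, and $J_{ka}=0$ on the $a$-th axis. For $i\ne k$, the pair $\{i,a\}$ differs from $\{1,2\}$, so $J_{ia}=0$ on the $(i,a)$-face. Preliminary 1 gives $w=0$.

*Step 5: the support.* Fix a small $\epsilon\ne0$. Then $h$ is $C^1$-close to the identity, so it is injective, with $\partial_kh_k>0$ and $\partial_k(\phi\circ h)>0$ on $K$. Since $h_k=0$ on $\{u_k=0\}$, we have $h\ge0$.

Put $\hat\Omega=\{u\in K:\phi(h(u))\le0\}$. This set is downward closed. It is the closure of its interior, because $\phi(h(\tau u))<0$ for $u\in\hat\Omega$ and $0\le\tau<1$. We have $h(\hat\Omega)\subset\Omega$. Equality holds by Poincaré–Miranda, since $\Omega\subset[0,c]^d$ for some $c<1$.

The analytic model $(f\circ h,(h^{-1})_*p)$ therefore satisfies Asm. 1 and 2 and has the same observed law. It is inequivalent to $(f,p)$, because $\partial_1h$ has two nonzero entries at points of the $(1,2)$-face arbitrarily close to $0$. $\square$

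### A.5 Proof of Proposition 4

*Step 1: reduction to nearby models.* If (3) fails, there is a sequence in $\mathcal G$ whose $\nu$-th member violates it with $C=\nu$. The left side of (3) is bounded, so $\delta+\varepsilon\to0$. By Arzelà–Ascoli, a subsequence converges in $C^2$ to a map $g_\infty$ that satisfies Asm. 1 and has image $f(K)$.

Apply Prop. 1(a) to the uniform law and its image under $g_\infty^{-1}\circ f$. After composing the sequence with a symmetry of $K$, we get $g_\infty=f\circ t_\infty$, where $t_\infty$ is coordinate-wise with positive derivatives. To reach a contradiction, it suffices to prove (3) with a uniform constant along the tail of this subsequence. We omit the index.

*Step 2: a transition that preserves facets.* Using a tubular neighborhood, choose a smooth compactly supported $\pi:\mathbb R^n\to\mathbb R^d$ with $\pi\circ f=\mathrm{id}$ near $K$. Put $y=\pi\circ g$. Then $y$ is bounded in $C^s$, it tends to $t_\infty$ in $C^2$, and $d_H(y(K),K)=O(\delta)$. Averaging its Jacobian over a segment gives
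$$y(u')-y(u)=A(u'-u),$$
where $A$ is uniformly within $o(1)$ of a diagonal matrix with entries in a fixed compact subset of $(0,\infty)$.

Let $u_i=0$ and $\lambda=y_i(u)$, so that $\lambda\ge-O(\delta)$. The point $y(u)-\lambda e_i$ is within $O(\delta)$ of $K$, hence within $O(\delta)$ of some $y(u')$. Therefore
$$0\le u_i'-u_i=-\lambda(A^{-1})_{ii}+O(\delta),$$
and $\lambda=O(\delta)$. Likewise $y_i=1+O(\delta)$ on $\{u_i=1\}$. Define
$$h_i=y_i-(1-u_i)\,y_i|_{u_i=0}-u_i\big(y_i|_{u_i=1}-1\big).$$
Then $\|h-y\|_\infty=O(\delta)$, $h$ is bounded in $C^s$, and $h\to t_\infty$ in $C^2$. Moreover $h_i$ increases strictly from $0$ to $1$ with $u_i$. By Poincaré–Miranda and the same averaging, $h$ is a uniformly bi-Lipschitz bijection of $K$ that maps each face onto itself.

For each $u$, choose $z\in K$ with $\|g(u)-f(z)\|\le\delta$. Then $h(u)=z+O(\delta)$, so $\|f\circ h-g\|_\infty=O(\delta)$. We use the standard interpolation inequality on $K$,
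$$\|w\|_{C^j}\le C\|w\|_\infty^{1-j/r}\|w\|_{C^r}^{j/r}.$$
It gives $\|f\circ h-g\|_{C^2}=O(\delta^{1-2/s})$ and $\|\langle\partial_ag,\partial_bg\rangle\|_{C^1}=O(\varepsilon^{1-1/(s-1)})$ for $a\neq b$. Since $1/(s-1)\le2/s$, Preliminary 2 applies to $f\circ h$ with $\eta=C(\delta+\varepsilon)^{1-2/s}$.

*Step 3: the two-faces.* By compactness there is $c_1>0$ with the following property. For every $z\in F_{ij}$ and some $k\neq i,j$, the degree-$m$ Taylor polynomial of $(\gamma_{ik}-\gamma_{jk})|_{S_k}$ at $z$ has a coefficient of size at least $c_1$.

For $r\le1/2$, the facet $S_k$ contains a cube of side $r$ with vertex $z$. By rescaling and the equivalence of norms on polynomials, the Taylor polynomial reaches size $c_2r^m$ on that cube. The remainder is $O(r^{m+1})$. So for all small $r$, uniformly in $z$, some point $z'$ of the cube has $|(\gamma_{ik}-\gamma_{jk})(z')|\ge c_2r^m/2$.

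Apply Preliminary 2(ii) at $h^{-1}(z')$. The entry $J_{jj}$ is bounded below, and $J$ and $h^{-1}$ are uniformly Lipschitz. Hence
$$|J_{ij}|=O(r+\eta r^{-m})\quad\text{on }F_{ij}.$$
Take $r=\eta^{1/(m+1)}$, or let $r\to0$ if $\eta=0$. This gives $|J_{ij}|=O(\eta^{1/(m+1)})$ on $F_{ij}$.

*Step 4: the interior.* Preliminaries 1 and 2(i) extend this bound to every off-diagonal entry of $J$ on $K$. Put $t_i(u_i)=h_i(u_ie_i)$, an increasing homeomorphism of $[0,1]$. Integrating from $u_ie_i$ to $u$ gives $\|h-t\|_\infty=O(\eta^{1/(m+1)})$. Therefore $\|g-f\circ t\|_\infty=O((\delta+\varepsilon)^\alpha)$, which proves (3).

*Step 5: finite samples.* For large $N$, partition $K$ into at most $N$ equal cubes of side comparable to $(C_0\log N/N)^{1/d}$. If $C_0$ is large enough, each cube contains no latent sample with probability at most $N^{-2}$. So with probability at least $1-1/N$,
$$d_H(f(K),X_N)=O\big((\log N/N)^{1/d}\big).$$
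Since $f\in\mathcal G$ and $\varepsilon(f)=0$, near-minimality and the triangle inequality give
$$\delta(g)+\varepsilon(g)\le2\,d_H(f(K),X_N)+1/N.$$
The rate now follows from (3). $\square$
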